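\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ev}{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\ba}{\bm{a}}
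\newcommand{\bff}{\bm{f}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Connectivity of Permuted Solutions in Wide Fully Connected Two-Layer Neural Networks with Monotone Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permuting the hidden units of a neural network maps each solution of a learning problem to another solution.
For fully connected two-layer networks that store random labels, replica calculations predict a transition at a finite number of samples per parameter, which has been interpreted as the point where permuted solutions fall into different connected components.
In this study, we ask whether they do.
We consider $N$-dimensional Gaussian inputs, $K$ hidden units with fixed norms and balanced output weights $\pm1$, and a class of monotone activation functions that contains ReLU, erf and tanh, in the limit $N\to\infty$ followed by $K\to\infty$.
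We draw a solution uniformly from those whose Gram matrix has bounded operator norm.
At every load and margin at which these solutions have finite free entropy, we prove that with probability tending to one the drawn solution is joined to all its permuted copies by paths that violate no constraint.
Moreover, any $K^\gamma$ of its units can be moved to arbitrary positions within its component, for some $\gamma>0$.
A bounded Gram matrix and a finite free entropy are both predictions of the replica calculation, and for negative margins we prove the latter at every load.
Thus, if that calculation describes typical solutions, its transition is not a disconnection of permuted copies.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A two-layer neural network computes the same function after its hidden units are relabeled.
Every solution of a learning problem therefore has many copies, and a basic question about the loss landscape is whether these copies lie in one connected region or in separate ones.

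Statistical mechanics has studied this question in Gardner's storage problem \cite{gardner}, where a network must classify $P$ random inputs according to random labels.
The standard model is the fully connected committee machine (FCM) with $N$ inputs and $K$ hidden units, at load $\alpha=P/(NK)$.
A connected component of the solution space is called a \emph{cluster}.
One speaks of \emph{permutation symmetry} (PS) if a solution and its permuted copies share a cluster, and of \emph{permutation symmetry breaking} (PSB) otherwise.

Nishiyama and Ohzeki \cite{no} analyzed wide FCMs with generic activation functions by the replica method.
They diagnose PSB by comparing two overlaps between replicas: the overlap $q$ of units with the same index and the overlap $d$ of units with different indices.
At zero margin, they find $q\ne d$ above $\alpha_{\rm PS}\approx0.897$ for ReLU and above $\alpha_{\rm PS}\approx4.142$ for erf.
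They conclude that the solution space splits there into disjoint regions.

Overlaps, however, describe where most of the volume lies, whereas clusters are defined by paths.
This leads to our question: \emph{is a typical solution of a wide FCM ever disconnected from its permuted copies?}
For a class of monotone activation functions, we prove that the answer is no at every load and margin, under two conditions.
The free entropy must be finite, and the Gram matrix of the hidden weights must have bounded operator norm.
The saddle point of \cite{no} has both properties on either side of $\alpha_{\rm PS}$.

Moving two units changes the normalized output by about $K^{-1/2}$.
For a bounded activation function, a solution with that much spare margin can therefore be joined to its copies at once.
The difficulty is that a uniformly drawn solution has no reason to have spare margin.
If its margins have a positive density at the threshold, an exchange endangers of order $N\sqrt K$ constraints, far more than the $2N$ coordinates of the two units.
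The other units have to make room collectively.
They must do so for every pattern, including patterns on which almost all units are saturated or inactive.
We show that this is possible without computing the distribution of typical solutions, and in particular without any assumption on replica symmetry breaking.

\subsection{Related works}

PSB in the storage problem was introduced for FCMs with sign activations \cite{barkai,engel}.
Generic activations were treated for tree-like machines \cite{baldassi,zavatone,amz}, which have no permutation symmetry, and then for FCMs \cite{no}.
The replica method has also been used to study paths between solutions of the negative perceptron \cite{star}.
Rigorous results on the clusters of uniformly drawn solutions are available for the symmetric binary perceptron, where such solutions are isolated \cite{perkins,abbe}.

The closest rigorous results for two-layer networks come from the literature on mode connectivity.
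A spare neuron can be used to exchange two others \cite{draxler,nbm}, and \c{S}im\c{s}ek et al.\ \cite{simsek} proved that one extra neuron connects all permuted copies of a minimal network.
Without a spare neuron, Brea et al.\ \cite{brea} connected copies through saddle points, allowing the loss to rise.
Exact connectivity is known when a layer has at least as many units as there are samples \cite{venturi,nguyen}.
Approximate connectivity is known for solutions that are stable under dropout \cite{kuditipudi,shevchenko}.

These constructions move the output weights, and they use redundant neurons or tolerate an increase of the loss.
In our setting the output weights are fixed, no neuron is added, the samples may outnumber the parameters, and every constraint holds along the whole path.
We know of no earlier connectivity theorem for uniformly drawn solutions in this regime.

Our proof borrows several ideas.
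The estimate for adding one pattern follows Talagrand's treatment of perceptrons \cite{talagrand}, combined with Gaussian comparison through Stein kernels \cite{chatterjee,npv}.
We make this estimate uniform over a family of events by a stability argument from adaptive data analysis \cite{bassily}.
We also use Maurey's sampling argument \cite{pisier}, a variant of the dual certificates of Cand\`es and Tao \cite{ct}, and the pigeonhole method of discrepancy theory \cite{spencer}.

\subsection{Organization of this paper}

Section \ref{sec:analysis} defines the model, states the results and reduces them to two propositions.
Section \ref{sec:path} proves the deterministic proposition by constructing the path.
Section \ref{sec:discussion} summarizes the results and lists open problems.
The probabilistic proposition is proved in Appendix \ref{app}.

\section{Analysis of the Solution Space}
\label{sec:analysis}

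\subsection{Setup}

Let $K$ be even, and let half of the output weights $v_1,\dots,v_K$ be $+1$ and the others $-1$.
The hidden weights are the columns of $\bW=(\bw_1,\dots,\bw_K)\in\R^{N\times K}$ and have unit norm.
The network computes
\begin{equation}
 s(\bx;\bW)=\frac1{\sqrt K}\sum_{k=1}^K v_k\,g(\bw_k\cdot\bx).
\end{equation}
The dataset consists of $P=\lfloor\alpha NK\rfloor$ independent patterns $(\bx^\mu,y^\mu)$, where $\bx^\mu$ is standard Gaussian in $\R^N$ and $y^\mu$ is an independent uniform sign.
This is the model of \cite{no}, with a factor $\sqrt N$ moved from the weights to the inputs.

We assume throughout that the activation function has the following properties.
\begin{itemize}
\item[(A)] The function $g$ is nondecreasing, Lipschitz and not affine.
Outside a finite set of \emph{kinks} it is $C^2$ with bounded second derivative.
Either $g$ is bounded or $\liminf_{h\to+\infty}g'(h)>0$.
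\end{itemize}
Examples are ReLU, leaky ReLU, softplus, erf, tanh and hard tanh.
After rescaling $g$ and the margin, we may assume $0\le g'\le1$.
At a kink, $g'$ denotes the right derivative.

For a margin $\kappa\in\R$, the \emph{slacks} and the solution space are
\begin{equation}
 \Delta_\mu(\bW)=\sum_{k=1}^K y^\mu v_k\,g(\bw_k\cdot\bx^\mu)-\kappa\sqrt K,
 \qquad
 \cS=\{\bW:\Delta_\mu(\bW)>0\text{ for all }\mu\}.
\end{equation}
A cluster is a path component of $\cS$.
A \emph{permuted copy} of $\bW$ is obtained by a permutation of the units that preserves the output weights.

Let $\pi$ be the uniform probability measure on the product of $K$ unit spheres.
For $\Lambda>1$, define
\begin{equation}
 \Omega_\Lambda=\{\bW:\norm{\bW^\T\bW}_{\rm op}\le\Lambda\},\qquad
 Z=\pi(\cS),\qquad Z_\Lambda=\pi(\cS\cap\Omega_\Lambda).
\end{equation}
Here $Z$ is the normalized Gardner volume.
We write $\ev{\cdot}$ for the uniform average over $\cS\cap\Omega_\Lambda$.
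For $M>0$, let $\cZ$ be the event that $Z_\Lambda\ge e^{-MNK}$, so that the free entropy per parameter of these solutions is at least $-M$.
The set $\Omega_\Lambda$ only restricts where a solution is drawn. Paths may use all of $\cS$.

\subsection{Main results}

\subsubsection{Mobility of hidden units}

The following property says that the rest of the network can release any small group of units.

\begin{definition}
A solution $\bW$ is \emph{$m$-mobile} if the following holds for every set $J$ of at most $m$ units and every subspace $V\subset\R^N$ of dimension at most $2m$ that contains $\bw_k$ for all $k\in J$.
There is a path in $\cS$ from $\bW$ to some $\bW'$, along which the units in $J$ do not move, such that all slacks are at least $m$ whenever the units in $J$ of $\bW'$ are replaced by arbitrary unit vectors of $V$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $g$ satisfy {\rm(A)}, and let $\alpha>0$, $\kappa\in\R$, $\Lambda>1$ and $M>0$.
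There are $\gamma>0$ and $K_0$ such that, for every even $K\ge K_0$,
\begin{equation}
 \limsup_{N\to\infty}\ \E\Bigl[\ind_{\cZ}\,\ev[\big]{\ind\{\bW\text{ is not }K^\gamma\text{-mobile}\}}\Bigr]\le K^{-\gamma}.
\end{equation}
\end{theorem}

\subsubsection{Permutation symmetry}

In the next statement, all limits are taken as $N\to\infty$ followed by $K\to\infty$.

\begin{corollary}\label{cor:ps}
Let $g$ satisfy {\rm(A)}, and suppose that $\Prob(Z_\Lambda\ge e^{-MNK})\to1$ for some fixed $\Lambda$ and $M$.
Draw $\bW$ uniformly from $\cS\cap\Omega_\Lambda$.
With probability tending to one, the cluster of $\bW$ contains
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item all $((K/2)!)^2$ permuted copies of $\bW$;
\item for every set of at most $K^\gamma$ units and every choice of positions for them on the sphere, a solution with these units in these positions;
\item a solution whose margins are all at least $\kappa+K^{\gamma-1/2}$.
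\end{enumerate}
If also $Z_\Lambda/Z\to1$ in probability, the same holds for a solution drawn uniformly from $\cS$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, we may assume that $\bW$ is $K^\gamma$-mobile and $K^\gamma\ge2$.

For (i), let $J=\{k,l\}$ with $v_k=v_l$, and let $V$ be a plane containing $\bw_k$ and $\bw_l$.
Follow the path from $\bW$ to $\bW'$.
Then exchange the two units by moving them on the unit circle of $V$.
Finally, follow the transposed path backward.
This ends at the transposed copy of $\bW$.
The permutations that map the cluster of $\bW$ to itself form a group, and we have shown that it contains all these transpositions.

For (ii), take $V$ of dimension at least two containing the old and the new positions. Its unit sphere is connected.
For (iii), take $J$ empty.
The last assertion holds because the two uniform measures are at total variation distance $1-Z_\Lambda/Z$.
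\end{proof}

\subsubsection{Negative margins}

For negative margins, however close to zero, the hypothesis on the volume can be proved.

\begin{proposition}\label{prop:negative}
Let $g$ satisfy {\rm(A)}, and let $\kappa<0$, $\alpha>0$ and $\Lambda\ge4$.
There is $M$ such that, for every even $K$, $\Prob(Z_\Lambda\ge e^{-MNK})\to1$ as $N\to\infty$.
Hence {\rm(i)--(iii)} hold at every load, with probability tending to one, for a uniform element of $\cS\cap\Omega_\Lambda$.
\end{proposition}

\begin{proof}
With probability tending to one, $\norm{\bx^\mu}\le2\sqrt N$ for all $\mu$. Fix such a dataset.
Draw $K/2$ independent uniform unit vectors and put $t_\mu=K^{-1/2}\sum_kg(\bw_k\cdot\bx^\mu)$.
Each $t_\mu$ has variance at most $2$.
Condition on the event that the Gram matrix of these vectors has norm at most $2$, which has probability at least $1/2$ for large $N$.
The variances are then at most $4$.
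So each integer $\lfloor t_\mu/|\kappa|\rfloor$ has entropy at most a constant $C(\kappa)$, and the vector of these integers has entropy at most $C(\kappa)P$.

By Jensen's inequality, two independent copies of this vector coincide with probability at least $e^{-C(\kappa)P}$.
Use the two copies as the positive and negative halves of the network.
The resulting $\bW$ lies in $\Omega_4$, and a coincidence implies $|s(\bx^\mu;\bW)|<|\kappa|$ for all $\mu$.
Therefore $Z_4\ge\frac14e^{-C(\kappa)P}$.
\end{proof}

\subsubsection{Comparison with the replica calculation}

At the saddle point of \cite{no}, the division of labor gives $v_kv_l\,\bw_k\cdot\bw_l=-1/(K-1)$ for $k\ne l$.
The Gram matrix then has eigenvalues $0$ and $K/(K-1)$, so it lies well inside $\Omega_2$ for large $K$.
The predicted free entropy is finite below the storage capacity.
Thus, wherever that calculation describes typical solutions, all hypotheses of Corollary \ref{cor:ps} hold for ReLU and erf, and permuted copies share a cluster even for $\alpha>\alpha_{\rm PS}$.

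This does not contradict a transition to $q\ne d$.
It shows that, for wide networks, $q\ne d$ cannot serve as a criterion for permuted copies to lie in different clusters.
For $\kappa\ge0$, we do not prove that the free entropy is finite, and it remains a hypothesis of Corollary \ref{cor:ps}.

\subsection{Outline of the proof}
\label{sec:outline}

We identify conditions that typical solutions satisfy and that imply mobility.
From now on, $C$ and $c$ denote positive constants independent of $N$ and $K$, which may change from line to line.
We always take $K$ large, and then $N$ large in terms of $K$.
The conditions involve positive constants $\gamma\le1/40$, $\eps\le1/100$, $\theta$ and $\delta$.
Put
\begin{equation}
 B=K^\gamma,\qquad \tau=K^{-1/2},\qquad n=\Bigl\lfloor\frac N{\log^2K}\Bigr\rfloor,\qquad n'=\lfloor\eps n\rfloor,\qquad \ell=\frac{B^4}{\eps\sqrt K}.
\end{equation}
Let $\bX$ be the $P\times N$ matrix with rows $\bx^\mu$, and let $\Pi_V$ be the orthogonal projection onto a subspace $V$.
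We call the dataset \emph{good} if the following hold.
\begin{enumerate}[label=(D\arabic*)]
\item $\norm{\bx^\mu}\le2\sqrt N$ for all $\mu$.
\item $\sum_{\mu\in S}\norm{\Pi_V\bx^\mu}^2\le18N(\dim V+\log K)$ whenever $|S|\le N$ and $\dim V\le K$.
\item $\norm{\bX^\T\xi}\ge\frac12\sqrt N\norm{\xi}$ whenever $\xi\in\R^P$ has at most $6n$ nonzero entries.
\end{enumerate}

For given weights, define the fields $h_k^\mu=\bw_k\cdot\bx^\mu$ and the slopes $a_k^\mu=g'(h_k^\mu)$, and write $\ba^\mu=(a_k^\mu)_k\in[0,1]^K$.
We use the following terms.
\begin{itemize}
\item Pattern $\mu$ is \emph{tight} if $\Delta_\mu\le K^{1/4}$. The set of tight patterns is $T$.
\item It is \emph{crowded} if more than $\sqrt K\log K$ of its fields lie within $\tau$ of a kink.
\item For a subspace $E\subset\R^K$, it is \emph{$E$-degenerate} if $\dist(\ba^\mu,E+\R^I)\le\theta\sqrt K$ for some set $I$ of at most $4\eps K$ units. Here $\R^I$ is the space of vectors supported on $I$.
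\item Unit $k$ is \emph{movable} if $\bw_k$ is at distance at least $\delta$ from the span of any $6n$ inputs.
\end{itemize}

We also need a finite family of matrices.
Given a set $R$ of patterns, a \emph{grid matrix for $R$} is a $P\times K$ matrix of the form
\begin{equation}\label{eq:grid}
 Y_{\mu k}=\bigl(\hat\lambda_\mu y^\mu a_k^\mu-\hat\beta_{k\mu}\bigr)\,\ind\{k\in\cM'\}.
\end{equation}
Here $\cM'$ is any set of units, $P\hat\lambda$ is a vector of nonnegative integers with sum at most $2P$, and each $(n'/\ell)\hat\beta_k$ is an integer vector with $1$-norm at most $n'$.
The vectors $\hat\lambda$ and $\hat\beta_k$ vanish on $R$.
Let $\sigma_1(\bY)\ge\sigma_2(\bY)\ge\cdots$ be the singular values.
Let $\Pi_R^\perp$ be the projection onto the orthogonal complement of all $\bw_k$ and all $\bx^\mu$ with $\mu\in R$.

\begin{definition}
A solution $\bW\in\cS\cap\Omega_\Lambda$ is \emph{regular} if the following hold.
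\begin{enumerate}[label=(R\arabic*)]
\item $|T|\le B^{-10}P$.
\item At most $n$ patterns are crowded.
\item For every $E$ with $\dim E\le\eps K$, at most $n$ patterns are $E$-degenerate.
\item At most $\eps K$ units are not movable.
\item For every $R$ with $|R|\le3n$ and every grid matrix $\bY$ for $R$,
\[
 \norm{\Pi_R^\perp\bX^\T\bY}_F^2\ge\delta N\sum_{i>\lfloor\eps K\rfloor}\sigma_i(\bY)^2 .
\]
\end{enumerate}
\end{definition}

Theorem \ref{thm:main} follows at once from the next two propositions.

\begin{proposition}\label{prop:typical}
The constants $\gamma,\eps,\theta,\delta$ can be chosen so that, for large $K$, the dataset is good with probability tending to one as $N\to\infty$, and
\[
 \limsup_{N\to\infty}\E\bigl[\ind_\cZ\ev{\ind\{\bW\text{ is not regular}\}}\bigr]\le2B^{-10}.
\]
\end{proposition}

\begin{proposition}\label{prop:path}
For large $K$ and $N$, every regular solution of a good dataset is $B$-mobile.
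\end{proposition}

\section{Construction of the Path}
\label{sec:path}

In this section, we prove Proposition \ref{prop:path}.
Fix a good dataset, a regular solution $\bW$, a set $J$ with $|J|\le B$, and a subspace $V$ with $\dim V\le2B$ that contains the weights of the units in $J$.
Let $\cM$ be the set of movable units outside $J$. By (R4), $|\cM|\ge(1-2\eps)K$.
Only these units will move.

Call pattern $\mu$ \emph{exceptional} if it is crowded, or $\{0\}$-degenerate, or satisfies $\norm{\Pi_V\bx^\mu}>B$.
Otherwise call it \emph{ordinary}.
Since $nB^2>18N(2B+\log K)$, condition (D2) shows that fewer than $n$ patterns are of the third kind.
Hence the set $R$ of exceptional patterns satisfies $|R|\le3n$.

We construct two displacements.
The first raises the slacks of ordinary patterns to first order and leaves the fields of exceptional patterns unchanged.
The second shifts selected fields of exceptional patterns in the favorable direction.

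\subsection{Interpolation with bounded fields}

We begin with Maurey's argument.
Let $\beta\in\R^P$ satisfy $\norm\beta_1\le\rho$, and let $j\ge1$ be an integer.
Then there is $\hat\beta$, supported within the support of $\beta$, such that $(j/\rho)\hat\beta$ is an integer vector with $1$-norm at most $j$ and
\begin{equation}\label{eq:maurey}
 \norm{\bX^\T(\beta-\hat\beta)}\le2\rho\sqrt{N/j}.
\end{equation}
To see this, consider the random vector that equals $\rho\sgn(\beta_\mu)$ times the $\mu$th coordinate vector with probability $|\beta_\mu|/\rho$, and is zero otherwise.
Let $\hat\beta$ be the average of $j$ independent copies.
By (D1), the left side of \eqref{eq:maurey} has mean square at most $4\rho^2N/j$.

For a set $S$ of patterns, define a norm on $\R^N$ and its dual norm by
\begin{equation}
 \norm\bu_S=\max\Bigl\{\norm\bu,\ \max_{\mu\notin S}|\bu\cdot\bx^\mu|\Bigr\},\qquad
 \norm\bz_S^*=\min_{\beta:\ \beta|_S=0}\bigl\{\norm{\bz-\bX^\T\beta}+\norm\beta_1\bigr\}.
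\end{equation}

\begin{lemma}\label{lem:interp}
Let $k$ be movable, $|S|\le5n$, $t_0\in\R$ and $t\in\R^S$.
There is $\bu$ with $\bu\cdot\bw_k=t_0$, with $\bu\cdot\bx^\mu=t_\mu$ for $\mu\in S$, and with
\[
 \norm\bu_S\le C\log K\,\bigl(|t_0|+\norm t/\sqrt N\bigr).
\]
\end{lemma}

\begin{proof}
Let $\bz=\xi_0\bw_k+\bX^\T\xi$ with $\xi$ supported on $S$, and suppose that $\norm\bz_S^*\le1$.
By \eqref{eq:maurey} with $\rho=1$ and $j=n$, there is $\hat\beta$ with at most $n$ nonzero entries, all outside $S$, such that
\[
 \norm{\xi_0\bw_k+\bX^\T(\xi-\hat\beta)}\le1+2\sqrt{N/n}\le C\log K .
\]
The vector $\xi-\hat\beta$ has at most $6n$ nonzero entries.
Movability gives $|\xi_0|\le C\log K$, and then (D3) gives $\sqrt N\norm\xi\le\sqrt N\norm{\xi-\hat\beta}\le C\log K$.
So the functional $\bz\mapsto\xi_0t_0+\xi\cdot t$ is well defined on the space of such $\bz$, and its norm with respect to $\norm\cdot_S^*$ is at most the stated bound.
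By the Hahn--Banach theorem, it is represented by a vector $\bu$ obeying the same bound.
\end{proof}

\subsection{Ordinary patterns}

For $k\in\cM$, define the compact, convex and symmetric set
\[
 \cU_k=\{\bu:\ \bu\cdot\bw_k=0,\quad \bu\cdot\bx^\mu=0\text{ for }\mu\in R,\quad \norm\bu_R\le\tau\}.
\]

\begin{lemma}\label{lem:ordinary}
There are $\bu_k\in\cU_k$, $k\in\cM$, such that
\begin{equation}\label{eq:lp}
 \Delta_\mu+\sum_{k\in\cM}y^\mu v_k\,a_k^\mu\,\bu_k\cdot\bx^\mu\ge B^4\qquad\text{for all }\mu\notin R.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not.
By the minimax theorem, there is a probability vector $\lambda$ on the patterns, vanishing on $R$, such that
\begin{equation}\label{eq:dual}
 \sum_\mu\lambda_\mu\Delta_\mu+\sum_{k\in\cM}\psi_k<B^4,
 \qquad
 \psi_k=\max_{\bu\in\cU_k}\bff_k\cdot\bu,\qquad
 \bff_k=\sum_\mu\lambda_\mu y^\mu a_k^\mu\bx^\mu .
\end{equation}
The signs $v_k$ have dropped out because $\cU_k$ is symmetric.
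All terms on the left of the inequality are nonnegative.
We turn $\lambda$ into a grid matrix that violates (R5).

\emph{Step 1: $\lambda$ is not concentrated on $2n$ patterns.}
Let $S$ be a set of at most $2n$ ordinary patterns.
For each $k\in\cM$, Lemma \ref{lem:interp} gives $\bu\perp\bw_k$ with $\bu\cdot\bx^\mu=0$ on $R$, with $\bu\cdot\bx^\mu=y^\mu$ on $S$, and with
\[
 \norm\bu_{R\cup S}\le C\log K\sqrt{2n/N}\le C_1
\]
for a constant $C_1\ge1$.
Then $\tau\bu/C_1\in\cU_k$.
An ordinary pattern is not $\{0\}$-degenerate, so $\sum_{k\in\cM}a_k^\mu\ge\sum_{k\in\cM}(a_k^\mu)^2\ge\theta^2K$.
Therefore
\[
 B^4>\sum_{k\in\cM}\psi_k\ge\frac{\sqrt K}{C_1}\bigl(\theta^2\lambda(S)-C_1\lambda(S^c)\bigr).
\]
Since $B^4\le K^{1/10}$, this gives $\lambda(S^c)\ge c$.

By \eqref{eq:dual}, we also have $\lambda(T^c)\le B^4K^{-1/4}$, which tends to zero.
Hence $\lambda(T\setminus S)\ge c$.
The Cauchy--Schwarz inequality and (R1) now yield
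\begin{equation}\label{eq:l2}
 \sum_{\mu\notin S}\lambda_\mu^2\ge\frac{c}{|T|}\ge\frac{cB^{10}}P\qquad\text{whenever }|S|\le2n .
\end{equation}
Here $S$ may meet $R$, because $\lambda$ vanishes there.

\emph{Step 2: rounding.}
Let $\cM'=\{k\in\cM:\psi_k\le B^4/(\eps K)\}$. By \eqref{eq:dual}, $|\cM'|\ge(1-3\eps)K$.
The set $\cU_k$ contains every $\bu$ in the range of $\Pi_R^\perp$ with $\norm\bu_R\le\tau$.
By duality in this subspace, for $k\in\cM'$ there is $\beta_k$, vanishing on $R$, with
\[
 \norm{\Pi_R^\perp(\bff_k-\bX^\T\beta_k)}+\norm{\beta_k}_1\le\psi_k/\tau\le\ell .
\]
Apply \eqref{eq:maurey} with $\rho=\ell$ and $j=n'$.
This gives $\hat\beta_k$ with $\norm{\Pi_R^\perp(\bff_k-\bX^\T\hat\beta_k)}\le C\ell\log K$.

Next, round each $\lambda_\mu$ to a neighboring multiple $\hat\lambda_\mu$ of $1/P$, independently and without bias.
Define $\hat\bff_k$ as $\bff_k$ with $\hat\lambda$ in place of $\lambda$.
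By (D1), the mean of $\sum_k\norm{\hat\bff_k-\bff_k}^2$ is at most $4NK/P\le C$.
Fix a rounding for which this sum is at most $C$.
Now \eqref{eq:grid} defines a grid matrix $\bY$ for $R$, and
\begin{equation}\label{eq:upper}
 \norm{\Pi_R^\perp\bX^\T\bY}_F^2\le C+CK\ell^2\log^2K\le CB^8\log^2K .
\end{equation}

\emph{Step 3: $\bY$ is far from low rank.}
Let $E\subset\R^K$ be spanned by the top $\lfloor\eps K\rfloor$ right singular vectors of $\bY$.
Let $S$ consist of the $E$-degenerate patterns and of those $\mu$ with $\hat\beta_{k\mu}\ne0$ for more than $\eps K$ units $k\in\cM'$.
By (R3), $|S|\le n+n'/\eps\le2n$.
For $\mu\notin S$, the row $\bY_\mu$ agrees with $\hat\lambda_\mu y^\mu\ba^\mu$ outside a set of at most $4\eps K$ coordinates.
Thus $\dist(\bY_\mu,E)\ge\hat\lambda_\mu\theta\sqrt K$.
Since $\norm{\hat\lambda-\lambda}^2\le1/P$, the bound \eqref{eq:l2} also holds for $\hat\lambda$, with a smaller constant.
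Consequently,
\[
 \sum_{i>\lfloor\eps K\rfloor}\sigma_i(\bY)^2=\sum_\mu\dist(\bY_\mu,E)^2
 \ge\theta^2K\sum_{\mu\notin S}\hat\lambda_\mu^2\ge\frac{cB^{10}}N .
\]
By (R5), $\norm{\Pi_R^\perp\bX^\T\bY}_F^2\ge cB^{10}$.
This contradicts \eqref{eq:upper} for large $K$.
\end{proof}

\subsection{Exceptional patterns}

Let $L_\mu$ be the largest change of $\Delta_\mu$ that can result from replacing the units in $J$ by unit vectors of $V$.
It does not depend on the other units, and $L_\mu\le2B\norm{\Pi_V\bx^\mu}$.

\begin{lemma}\label{lem:exceptional}
There are vectors $\bu_k^0\perp\bw_k$, $k\in\cM$, with the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item For $\mu\in R$ and $k\in\cM$, we have $y^\mu v_k\,\bu_k^0\cdot\bx^\mu\ge0$.
\item For $\mu\in R$, replacing $h_k^\mu$ by $h_k^\mu+\bu_k^0\cdot\bx^\mu$ for all $k\in\cM$ makes the slack at least $L_\mu+B$.
\item $\max_k\norm{\bu_k^0}_R\le CB^{-1}\log K$ and $\sum_k\norm{\bu_k^0}_R\le CB^3\log K$.
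\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar h_\mu^2=K^{-1}\sum_k(h_k^\mu)^2$.
Since $\bW\in\Omega_\Lambda$, condition (D1) and condition (D2) for the span of the weights give
\begin{equation}\label{eq:energy}
 \bar h_\mu^2\le CN/K,\qquad\sum_{\mu\in R}\bar h_\mu^2\le CN .
\end{equation}
The set $\cM_\mu=\{k\in\cM:|h_k^\mu|\le10\bar h_\mu\}$ omits at most $3K/100$ units.
For each $\mu\in R$ that needs help, we choose a set $I_\mu\subset\cM_\mu$ with $|I_\mu|\ge K/10$ and a number $p_\mu\ge0$.
They will be such that shifting $h_k^\mu$ by $y^\mu v_kp_\mu$ for any $\lceil B^2\rceil$ units of $I_\mu$ raises the slack by at least $L_\mu+B$.

\emph{Unbounded $g$.}
Choose $h_*\ge0$ and $c_*>0$ with $g'\ge c_*$ on $[h_*,\infty)$.
Take
\[
 I_\mu=\{k\in\cM_\mu:v_k=y^\mu\},\qquad p_\mu=10\bar h_\mu+h_*+\frac{2\norm{\Pi_V\bx^\mu}+1}{c_*B}.
\]
Each shift gains at least $(2\norm{\Pi_V\bx^\mu}+1)/B$, which is enough.

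\emph{Bounded $g$.}
Adding a constant to $g$ does not change the network, so assume $\sup g=-\inf g=\bar g>0$.
Then $L_\mu\le2\bar gB$.
Suppose first that at most $K/5$ units satisfy $y^\mu v_kg(h_k^\mu)\le\bar g/2$.
Then $\Delta_\mu\ge\bar gK/5-\kappa\sqrt K\ge L_\mu+B$, and the pattern needs no help.
Otherwise, let $I_\mu$ consist of the units of $\cM_\mu$ that satisfy this inequality.
Take $p_\mu=10\bar h_\mu+h_*$, where $h_*\ge0$ is such that $\pm g(\pm h_*)\ge3\bar g/4$.
Each shift gains at least $\bar g/4$, which is again enough.

In both cases, \eqref{eq:energy}, (D1) and (D2) imply
\begin{equation}\label{eq:push}
 \max_\mu p_\mu^2\le CN/B^2,\qquad\sum_\mu p_\mu^2\le CN .
\end{equation}

We now assign $\lceil B^2\rceil$ helpers from $I_\mu$ to each pattern that needs help.
Define the \emph{burden} of unit $k$ as $b_k=N^{-1}\sum p_\mu^2$, summed over the patterns that it helps.
Form a random pool by including each unit independently with probability $B^4/K$.
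Call $\mu$ \emph{covered} if the pool contains at least $B^4/20$ units of $I_\mu$.
By the Chernoff bound, a given pattern is uncovered with probability at most $e^{-B^4/80}$.
By Markov's inequality, there is a pool of size at most $2B^4$ for which the uncovered patterns have $\sum p_\mu^2\le N/K^2$.

Treat the covered patterns one at a time, giving each the least burdened units of $I_\mu$ in the pool.
By \eqref{eq:push}, the total burden never exceeds $CB^2$.
So at least half of the candidates have burden at most $C/B^2$, and the chosen helpers are among these.
One assignment adds at most $C/B^2$ to a burden.
Finally, give the uncovered patterns arbitrary helpers from their sets $I_\mu$.
We obtain $b_k\le C/B^2$ in the pool and $b_k\le K^{-2}$ outside it.
Hence $\sum_k\sqrt{b_k}\le CB^3$.

By Lemma \ref{lem:interp}, there is $\bu_k^0\perp\bw_k$ such that $\bu_k^0\cdot\bx^\mu=y^\mu v_kp_\mu$ if $k$ helps $\mu$, such that $\bu_k^0\cdot\bx^\mu=0$ for the other $\mu\in R$, and such that $\norm{\bu_k^0}_R\le C\sqrt{b_k}\log K$.
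These vectors satisfy (a)--(c).
\end{proof}

\subsection{The path}

It remains to combine the displacements while keeping every unit on its sphere.
For $k\in\cM$, put $\bz_k=\bu_k+\bu_k^0$, which is orthogonal to $\bw_k$.
By Lemma \ref{lem:interp}, choose $\be_k$ with $\be_k\cdot\bw_k=1$, with $\be_k\cdot\bx^\mu=0$ on $R$, and with $\norm{\be_k}_R\le C\log K$.
For $0\le t\le1$, set
\begin{equation}
 \bw_k(t)=\bw_k+t\bz_k-\rho_k(t)\,\be_k ,
\end{equation}
and leave the units outside $\cM$ fixed.

The condition $\norm{\bw_k(t)}=1$ is the quadratic equation $\norm{t\bz_k-\rho\be_k}^2-2\rho=0$ for $\rho=\rho_k(t)$.
For large $K$, we have $\norm{\bz_k}\norm{\be_k}\le1/3$.
Hence the quadratic is nonnegative and decreasing at $\rho=0$, and nonpositive at $\rho=t^2\norm{\bz_k}^2$.
We take its smaller root, which is continuous in $t$ and lies in $[0,t^2\norm{\bz_k}^2]$.

For $\mu\in R$, the fields of the moving units are exactly $h_k^\mu+t\,\bu_k^0\cdot\bx^\mu$.
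Since $g$ is nondecreasing, Lemma \ref{lem:exceptional} shows that the slack never decreases and ends at $L_\mu+B$ or more.

Let $\mu\notin R$.
Since $g$ is $1$-Lipschitz, the terms $t\bu_k^0$ and $\rho_k(t)\be_k$ change the slack by at most
\[
 t\sum_k\bigl(\norm{\bu_k^0}_R+\norm{\bz_k}^2\norm{\be_k}_R\bigr)\le CtB^3\log K .
\]
Here we used $\sum_k\norm{\bz_k}^2\le2K\tau^2+CB^2\log^2K$.
For the remaining term, recall that $|\bu_k\cdot\bx^\mu|\le\tau$.
The error in linearizing $g(h_k^\mu+t\,\bu_k\cdot\bx^\mu)$ is at most $Ct\tau^2$ if $h_k^\mu$ is farther than $\tau$ from the kinks, and at most $t\tau$ otherwise.
As $\mu$ is not crowded, these errors sum to at most $Ct\log K$.
Together with \eqref{eq:lp}, this gives
\[
 \Delta_\mu(\bW(t))\ge(1-t)\Delta_\mu(\bW)+t\bigl(B^4-CB^3\log K\bigr)\ge(1-t)\Delta_\mu(\bW)+\tfrac12tB^4>0 .
\]
At $t=1$, the slack is at least $B^4/2\ge2B^2+B\ge L_\mu+B$.

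Thus the path stays in $\cS$, and $\bW'=\bW(1)$ has the property required for $B$-mobility.
This proves Proposition \ref{prop:path}.\qed

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of results}

We have studied permutation symmetry in wide FCMs directly in terms of connected components.
For activation functions satisfying (A), a typical solution with bounded Gram matrix shares its cluster with all its permuted copies, as long as such solutions have finite free entropy.
For negative margins, we proved that the free entropy is finite at every load.
The reason for the connectivity is that a polynomially small fraction of the constraints is tight, and a small collective displacement can create enough slack to release $K^\gamma$ units.

In the wide limit, the transition found in \cite{no} should therefore be understood as a statement about how volume is distributed.
Our paths may pass through regions of very small volume, so they are compatible with a uniform measure that concentrates near many permuted states inside one cluster.

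\subsection{Perspectives}

We have not shown that the solution space is connected.
It may have many clusters, and our result says that the typical ones are each invariant under permutations.
Deciding whether two independent solutions share a cluster is a separate problem.
It would also be interesting to determine how long a diffusion inside $\cS$ takes to exchange two units, and whether this time changes its scaling at $\alpha_{\rm PS}$.

Our constants are not explicit, so the theorem says nothing about a given small width.
We do not know whether the bound on the Gram matrix can be removed.
Finally, (A) excludes the sign and quadratic activations, so the classical setting of \cite{barkai,engel} is not covered.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Details of the probabilistic estimates}
\label{app}

We prove Proposition \ref{prop:typical}.
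The constants are chosen in the order $\gamma$, $\theta$, $\eps$, $\delta$.

\subsection{Standard tools and the dataset}

We use the following standard facts \cite{ds,lt}.
An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$, and it deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/(2a^2)}$.
The extreme singular values of an $N\times j$ Gaussian matrix with $j\le N$ have means between $\sqrt N-\sqrt j$ and $\sqrt N+\sqrt j$.
Sudakov's inequality states that $L$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $a$ have expected maximum at least $ca\sqrt{\log L}$.

For a uniform unit vector $\bw$ and a fixed subspace $H\subset\R^N$ with $\dim H\le N/2$, the beta distribution of the squared distance gives
\begin{equation}\label{eq:sphere}
 \Prob\bigl(\dist(\bw,H)\le t\bigr)\le(Ct)^{N/2}.
\end{equation}

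We also use the Gaussian Brascamp--Lieb inequality in the form of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{cdp}.
If $(h_1,\dots,h_K)$ is a centered Gaussian vector with unit variances and covariance matrix at most $\Lambda$ times the identity, then for nonnegative measurable functions $\phi_k$,
\begin{equation}\label{eq:bl}
 \E\prod_k\phi_k(h_k)\le\prod_k\bigl(\E\,\phi_k(h_k)^\Lambda\bigr)^{1/\Lambda}.
\end{equation}
This applies to the fields of a fixed $\bW\in\Omega_\Lambda$ on a fresh input.

We now check that the dataset is good with probability tending to one.
Condition (D1) follows from concentration and a union bound.
For (D2), it suffices to treat $|S|=N$.
For fixed $S$ and fixed $j=\dim V$, the quantity $\sup_V(\sum_{\mu\in S}\norm{\Pi_V\bx^\mu}^2)^{1/2}$ is $1$-Lipschitz and has mean at most $2\sqrt{jN}$.
It exceeds $2\sqrt{jN}+3\sqrt{N\log K}$ with probability at most $K^{-4N}$, while there are at most $(e\alpha K)^N$ sets $S$.
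Condition (D3) fails on a given support of size $6n$ with probability at most $e^{-cN}$, while
\begin{equation}\label{eq:supports}
 \binom P{6n}\le e^{CN/\log K}.
\end{equation}

\subsection{Outputs on a fresh input}

\begin{lemma}\label{lem:clt}
Let $\bW^1,\dots,\bW^L\in\Omega_\Lambda$, and put $F_i=s(\bx;\bW^i)$ for a standard Gaussian $\bx$.
Let $G$ be a centered Gaussian vector with the covariance of $F$.
If $\Phi\in C^2(\R^L)$ satisfies $\sum_i|\partial_i\Phi|+\sum_{i,j}|\partial_{ij}\Phi|\le D$ everywhere, then
\[
 |\E\Phi(F)-\E\Phi(G)|\le CDK^{-1/4}\sqrt{\log(2L)} .
\]
\end{lemma}

\begin{proof}
Each $F_i$ is $\sqrt\Lambda$-Lipschitz in $\bx$, and it is centered because $\sum_kv_k=0$.
Let $\tilde g$ be the convolution of $g$ with a Gaussian density of standard deviation $K^{-1/4}$, and define $\tilde F_i$ using $\tilde g$.
Then $|g-\tilde g|\le K^{-1/4}$, $|\tilde g'|\le1$ and $|\tilde g''|\le K^{1/4}$.
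By \eqref{eq:bl} and Hoeffding's lemma,
\[
 \E e^{t(F_i-\tilde F_i)}\le e^{\Lambda t^2/(2\sqrt K)}\qquad(t\in\R).
\]
Hence $\E\max_i|F_i-\tilde F_i|\le CK^{-1/4}\sqrt{\log(2L)}$, and the covariances of $F$ and $\tilde F$ differ entrywise by at most $CK^{-1/4}$.
It remains to compare $\tilde F$ with $G$.

With an independent copy $\bx'$ of $\bx$, put
\[
 \Gamma_{ij}(\bx)=\int_0^1\E_{\bx'}\bigl[\nabla\tilde F_i(t\bx+\sqrt{1-t^2}\,\bx')\bigr]\cdot\nabla\tilde F_j(\bx)\,\de t .
\]
The Gaussian covariance identity gives $\E[\tilde F_i\,\Psi(\tilde F)]=\sum_j\E[\Gamma_{ij}\,\partial_j\Psi(\tilde F)]$ for Lipschitz $C^1$ functions $\Psi$.
In particular, $\E\Gamma_{ij}=\E\tilde F_i\tilde F_j$.
We have $\norm{\nabla\tilde F_i}\le\sqrt\Lambda$ and $\norm{\nabla^2\tilde F_i}_{\rm op}\le\Lambda K^{-1/4}$.
So $\Gamma_{ij}$ is $CK^{-1/4}$-Lipschitz, and concentration gives
\[
 \E\max_{i,j}|\Gamma_{ij}-\E G_iG_j|\le CK^{-1/4}\sqrt{\log(2L)} .
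\]
Take $G$ independent of $\bx$, and let $U_r=\sqrt r\,\tilde F+\sqrt{1-r}\,G$.
Integration by parts yields
\[
 \frac{\de}{\de r}\E\Phi(U_r)=\frac12\sum_{i,j}\E\bigl[\partial_{ij}\Phi(U_r)\,(\Gamma_{ij}-\E G_iG_j)\bigr].
\]
Integrating over $0<r<1$ completes the proof.
\end{proof}

Write $\norm\cdot_{L^2}$ for the norm with respect to a standard Gaussian input.

\begin{lemma}\label{lem:separation}
There is $c_0>0$ such that, for every $\bW'$,
\[
 \pi\bigl\{\bW:\norm{s(\cdot;\bW)-s(\cdot;\bW')}_{L^2}<c_0\bigr\}\le e^{-(M+1)NK}.
\]
This includes the case $s(\cdot;\bW')=0$, obtained when all columns of $\bW'$ coincide.
\end{lemma}

\begin{proof}
As $g$ is not affine, it has a nonzero normalized Hermite coefficient $g_j$ with $j\ge2$.
Let $\Pi$ project onto the orthogonal complement of the columns of $\bW'$, and let $\bQ$ be the Gram matrix of the vectors $\Pi\bw_k$.
Keeping only the Hermite component of degree $j$ and then applying $\Pi^{\otimes j}$, we get
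\[
 \norm{s(\cdot;\bW)-s(\cdot;\bW')}_{L^2}^2
 \ge\frac{g_j^2}K\norm[\Big]{\sum_kv_k\bigl(\bw_k^{\otimes j}-(\bw_k')^{\otimes j}\bigr)}^2
 \ge\frac{g_j^2}K\sum_{k,l}v_kv_lQ_{kl}^j .
\]
The last sum is the trace of the product of the positive semidefinite matrices $(v_kv_lQ_{kl})$ and $(Q_{kl}^{j-1})$.
For such matrices, $\tr(A_1A_2)\ge K(\det A_1\det A_2)^{1/K}$.
Also, their entrywise product has determinant at least $\det A_1\det A_2$, by Oppenheim's inequality \cite{hj}.
So the squared distance is at least $g_j^2(\det\bQ)^{j/K}$.

Now $\det\bQ=\prod_kd_k^2$, where $d_k$ is the distance of $\bw_k$ from the span of $\bw_1,\dots,\bw_{k-1}$ and the columns of $\bW'$.
By \eqref{eq:sphere}, $d_k^{-N/4}$ has conditional mean at most $C^N$ given the earlier units.
Markov's inequality gives $\pi\{\det\bQ\le t^K\}\le C^{NK}t^{NK/8}$.
Choose $t$ small enough.
\end{proof}

\subsection{Adding one pattern}

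The next lemma shows that an event that is rare for a fresh pattern is also rare for a stored pattern.

\begin{lemma}\label{lem:cavity}
There is $c_1>0$ with the following property.
Let $e^{-K^{1/4}}\le p<1$, fix $\mu$, and let $\varphi$ be a $[0,1]$-valued function of $\bW$ and the dataset.
Suppose that its mean over $(\bx^\mu,y^\mu)$ is at most $p$, for all values of the other patterns and all $\bW\in\Omega_\Lambda$ with $\norm{s(\cdot;\bW)}_{L^2}\ge c_0$.
Then
\[
 \E\bigl[\ind_\cZ\ev\varphi\bigr]\le Cp^{c_1}+o(1)\qquad(N\to\infty),
\]
uniformly in $\mu$ and $\varphi$.
\end{lemma}

\begin{proof}
Condition on the other patterns.
Let $\nu$ be the uniform measure on the set of $\bW\in\Omega_\Lambda$ that satisfy their constraints.
We may assume that this set has volume at least $e^{-MNK}$, since otherwise $\cZ$ fails.
Then $\nu\le e^{MNK}\pi$.
Put $\zeta=\nu\{\Delta_\mu>0\}$ and $L=\lceil p^{-1/2}\rceil$, so that $2\le L\le e^{K^{1/4}}$.
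On $\cZ$, we have
\begin{equation}\label{eq:split}
 \ev\varphi\le\ind\{\zeta<1/(2L)\}+2L\int\varphi\,\de\nu .
\end{equation}
By Lemma \ref{lem:separation}, the second term has mean at most $2L(p+e^{-NK})\le4\sqrt p+o(1)$.

For the first term, draw $\bW^1,\dots,\bW^L$ independently from $\nu$, and put $F_i=s(\bx^\mu;\bW^i)$.
If $\zeta<1/(2L)$, then with probability at least $1/2$ none of these samples satisfies constraint $\mu$.
Hence
\[
 \Prob\bigl(\zeta<1/(2L)\bigr)\le2\,\Prob\bigl(\max_iy^\mu F_i\le\kappa\bigr).
\]
By Lemma \ref{lem:separation}, the $L$ functions $s(\cdot;\bW^i)$ have pairwise distances at least $c_0$, except with probability at most $L^2e^{-NK}=o(1)$.
Fix such samples and fix $y^\mu$.

Apply Lemma \ref{lem:clt} to $\Phi(t)=\beta^{-1}\log\sum_ie^{\beta y^\mu t_i}$ with $\beta=K^{1/16}\sqrt{\log L}$.
This function has $D\le1+2\beta$, and it is within $\beta^{-1}\log L$ of $\max_iy^\mu t_i$.
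Since $\log L\le K^{1/4}$, Sudakov's inequality gives
\[
 \E\max_iy^\mu F_i\ge\E\max_iG_i-CK^{-1/16}\sqrt{\log L}\ge c\sqrt{\log L}.
\]
The maximum is a $\sqrt\Lambda$-Lipschitz function of $\bx^\mu$.
By concentration, it is at most $\kappa$ with probability at most $CL^{-c}$.
Substituting into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Conditions (R1)--(R3)}

\paragraph{Tight patterns.}
Let $\bW\in\Omega_\Lambda$ have $\norm{s(\cdot;\bW)}_{L^2}\ge c_0$.
Apply Lemma \ref{lem:clt} with $L=1$ to a smooth bump of width $K^{-1/12}$.
For a fresh pattern, this gives
\[
 \Prob\bigl(0<\Delta_\mu\le K^{1/4}\bigr)\le CK^{-1/12}+CK^{1/6}K^{-1/4}\le CK^{-1/12}.
\]
Choose $\gamma=\min\{c_1/300,1/40\}$.
By Lemma \ref{lem:cavity},
\[
 \limsup_{N\to\infty}\E\bigl[\ind_\cZ\ev{|T|/P}\bigr]\le CK^{-c_1/12}\le B^{-20}.
\]
By Markov's inequality, failure of (R1) contributes at most $B^{-10}$ to the bound in Proposition \ref{prop:typical}.

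\paragraph{Crowded patterns.}
For fixed $\bW\in\Omega_\Lambda$, let $U$ count the fields of a fresh pattern that lie within $\tau$ of a kink.
By \eqref{eq:bl}, $\E e^U\le(1+C\tau)^{K/\Lambda}\le e^{C\sqrt K}$.
So the pattern is crowded with probability at most $e^{-K^{1/4}}$.
We have $P/n\le CK\log^2K$.
By Lemma \ref{lem:cavity} and Markov's inequality, failure of (R2) therefore contributes at most
\begin{equation}\label{eq:tiny}
 CK(\log K)^2\,e^{-c_1K^{1/4}}\le\tfrac12B^{-10}.
\end{equation}

\paragraph{Degenerate patterns.}
Let $z$ be standard Gaussian.
Since $g$ is not affine, $g'(z)$ is not constant, and so $\sup_{t\in\R}\E e^{-\Lambda(g'(z)-t)^2}<1$.
By \eqref{eq:bl}, there is $c_2\in(0,1)$ such that $\E e^{-\norm{\ba^\mu-\be}^2}\le e^{-c_2K}$ for all fixed $\bW\in\Omega_\Lambda$ and $\be\in\R^K$.
With $\theta=\sqrt{c_2/18}$, it follows that
\[
 \Prob\bigl(\norm{\ba^\mu-\be}\le3\theta\sqrt K\bigr)\le e^{-c_2K/2}.
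\]

For $\dim E\le\eps K$, let $\chi_\mu(E)$ be the indicator that $\mu$ is $E$-degenerate with $2\theta$ in place of $\theta$.
For each admissible set $I$, the ball of radius $\sqrt K$ in $E+\R^I$ has a $\theta\sqrt K$-net with at most $(3/\theta)^{5\eps K}$ points.
Choose $\eps\le1/100$ so small that the total number of these points, over all $I$, is at most $e^{c_2K/4}$.
Since $\norm{\ba^\mu}\le\sqrt K$, a union bound gives
\begin{equation}\label{eq:degenerate}
 \E\chi_\mu(E)\le e^{-c_2K/4}\le e^{-K^{1/4}}
\end{equation}
for fixed $\bW$ and $E$.

We need a bound for all $E$ at once.
The families of projections $(\Pi_{E+\R^I})_I$ form a bounded subset of a space whose dimension depends only on $K$.
So there is a finite collection $\mathcal E$ of subspaces of dimension at most $\eps K$, independent of $N$, with the following property.
For every $E$ with $\dim E\le\eps K$, some $E_0\in\mathcal E$ satisfies $\norm{\Pi_{E+\R^I}-\Pi_{E_0+\R^I}}_{\rm op}\le\theta$ for all $I$.
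Every $E$-degenerate pattern then has $\chi_\mu(E_0)=1$.
It therefore suffices to bound the maximum over $\mathcal E$ of $m(E)=\sum_\mu\chi_\mu(E)$.

Define probability vectors on $\mathcal E$ by $\omega(E)\propto e^{m(E)}$ and $\omega_\mu(E)\propto e^{m(E)-\chi_\mu(E)}$.
Then $\omega\le e\,\omega_\mu$, and $\omega_\mu$ does not depend on pattern $\mu$.
Since the entropy of $\omega$ is at most $\log|\mathcal E|$,
\[
 \max_{E\in\mathcal E}m(E)\le\log|\mathcal E|+\sum_E\omega(E)m(E)\le\log|\mathcal E|+e\sum_\mu\varphi_\mu,
 \qquad\varphi_\mu=\sum_E\omega_\mu(E)\chi_\mu(E).
\]
By \eqref{eq:degenerate}, Lemma \ref{lem:cavity} applies to each $\varphi_\mu$ with $p=e^{-K^{1/4}}$.
Also $(\log|\mathcal E|)/n\to0$ as $N\to\infty$.
By Markov's inequality, failure of (R3) contributes at most \eqref{eq:tiny}.

\subsection{Conditions (R4) and (R5)}

For any condition on $\bW$ and the dataset,
\[
 \E\bigl[\ind_\cZ\ev{\ind\{\text{it fails}\}}\bigr]\le e^{MNK}\,\E\,\pi\{\text{it fails}\}.
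\]
So it suffices to show that each of the two conditions fails with probability at most $e^{-(M+1)NK}$ when $\bW\sim\pi$ is independent of the dataset.

\paragraph{Movable units.}
Given the dataset, \eqref{eq:sphere} and \eqref{eq:supports} show that a unit is not movable with probability at most $e^N(C\delta)^{N/2}$.
The units are independent.
For small $\delta$, condition (R4) therefore fails with probability at most
\[
 2^K\bigl(e^N(C\delta)^{N/2}\bigr)^{\eps K}\le e^{-(M+1)NK}.
\]

\paragraph{Grid matrices.}
Fix $\bW$.
There are at most $2^P$ choices of $R$, at most $2^K$ choices of $\cM'$, and at most $\binom{3P}P\le8^P$ choices of $\hat\lambda$.
For each $\hat\beta_k$, there are at most $\binom{2P+n'}{n'}\le e^N$ choices.
In total there are at most $e^{CNK}$ choices, where $C$ depends only on $\alpha$.

Fix one choice.
Condition on the labels, on all fields, and on the inputs in $R$.
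This determines $\bY$ and $\Pi_R^\perp$.
The range of $\Pi_R^\perp$ has dimension $N'\ge N-K-3n\ge N/2$.
The vectors $\Pi_R^\perp\bx^\mu$ with $\mu\notin R$ are still independent standard Gaussian vectors in this range.
Since the rows of $\bY$ in $R$ vanish, $\norm{\Pi_R^\perp\bX^\T\bY}_F^2$ is distributed as $\sum_i\sigma_i^2\,\Xi_i$.
Here $\sigma_i=\sigma_i(\bY)$, and the $\Xi_i$ are independent chi-square variables with $N'$ degrees of freedom.

Put $r=\lfloor\eps K\rfloor$ and $\Sigma=\sum_{i>r}\sigma_i^2$. We may assume $\Sigma>0$.
Divide the indices into residue classes modulo $r$.
In each class, the sum of the $\sigma_i^2$ is at least $\sigma_r^2+\sigma_{2r}^2+\cdots\ge\Sigma/r$.
Hence $\prod_i(1+2t\sigma_i^2)\ge(1+2t\Sigma/r)^r$ for $t>0$.
Taking $t=r/(4\delta\Sigma)$, we obtain
\[
 \Prob\Bigl(\sum_i\sigma_i^2\,\Xi_i<\delta N\Sigma\Bigr)
 \le e^{2t\delta N'\Sigma}\prod_i(1+2t\sigma_i^2)^{-N'/2}
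 \le(2e\delta)^{rN'/2}.
\]
Since $rN'/2\ge\eps NK/8$, a union bound shows that (R5) fails with probability at most $e^{-(M+1)NK}$ when $\delta$ is small enough.

Adding the contributions of (R1)--(R5) proves Proposition \ref{prop:typical}, and with it Theorem \ref{thm:main}.\qed

\begin{thebibliography}{99}
\small

\bibitem{gardner} E. Gardner, The space of interactions in neural network models, J. Phys. A \textbf{21}, 257 (1988).

\bibitem{no} S. Nishiyama and M. Ohzeki, Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions, arXiv:2404.13404.

\bibitem{barkai} E. Barkai, D. Hansel, and H. Sompolinsky, Broken symmetries in multilayered perceptrons, Phys. Rev. A \textbf{45}, 4146 (1992).

\bibitem{engel} A. Engel, H. M. K\"ohler, F. Tschepke, H. Vollmayr, and A. Zippelius, Storage capacity and learning algorithms for two-layer neural networks, Phys. Rev. A \textbf{45}, 7590 (1992).

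\bibitem{baldassi} C. Baldassi, E. M. Malatesta, and R. Zecchina, Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations, Phys. Rev. Lett. \textbf{123}, 170602 (2019).

\bibitem{zavatone} J. A. Zavatone-Veth and C. Pehlevan, Activation function dependence of the storage capacity of treelike neural networks, Phys. Rev. E \textbf{103}, L020301 (2021).

\bibitem{amz} B. L. Annesi, E. M. Malatesta, and F. Zamponi, Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks, arXiv:2410.06717.

\bibitem{star} B. L. Annesi et al., Star-shaped space of solutions of the spherical negative perceptron, Phys. Rev. Lett. \textbf{131}, 227301 (2023).

\bibitem{perkins} W. Perkins and C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, STOC (2021).

\bibitem{abbe} E. Abbe, S. Li, and A. Sly, Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, FOCS (2021).

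\bibitem{draxler} F. Draxler, K. Veschgini, M. Salmhofer, and F. A. Hamprecht, Essentially no barriers in neural network energy landscape, ICML (2018), arXiv:1803.00885.

\bibitem{nbm} Q. Nguyen, P. Br\'echet, and M. Mondelli, When are solutions connected in deep networks?, NeurIPS (2021), arXiv:2102.09671.

\bibitem{simsek} B. \c{S}im\c{s}ek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner, and J. Brea, Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances, ICML (2021), arXiv:2105.12221.

\bibitem{brea} J. Brea, B. \c{S}im\c{s}ek, B. Illing, and W. Gerstner, Weight-space symmetry in deep networks gives rise to permutation saddles, connected by equal-loss valleys across the loss landscape, arXiv:1907.02911.

\bibitem{venturi} L. Venturi, A. S. Bandeira, and J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, J. Mach. Learn. Res. \textbf{20} (2019).

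\bibitem{nguyen} Q. Nguyen, On connected sublevel sets in deep learning, ICML (2019).

\bibitem{kuditipudi} R. Kuditipudi et al., Explaining landscape connectivity of low-cost solutions for multilayer nets, NeurIPS (2019).

\bibitem{shevchenko} A. Shevchenko and M. Mondelli, Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks, ICML (2020).

\bibitem{talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol. II (Springer, 2011).

\bibitem{chatterjee} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, Probab. Theory Relat. Fields \textbf{143}, 1 (2009).

\bibitem{npv} I. Nourdin, G. Peccati, and F. Viens, Comparison inequalities on Wiener space, Stochastic Process. Appl. \textbf{124}, 1566 (2014).

\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, Algorithmic stability for adaptive data analysis, STOC (2016).

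\bibitem{pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique (1980--1981).

\bibitem{ct} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory \textbf{51}, 4203 (2005).

\bibitem{spencer} J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. \textbf{289}, 679 (1985).

\bibitem{ds} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I (North-Holland, 2001).

\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991).

\bibitem{cdp} W.-K. Chen, N. Dafnis, and G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, Adv. Math. \textbf{280}, 643 (2015), arXiv:1306.2410.

\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. (Cambridge University Press, 2013).

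\end{thebibliography}

\end{document}
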